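# Recursive conditional density estimation under independent censoring: a short proof by exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khardani and Semmar (2014) obtained a uniform almost sure rate and a central limit theorem for a recursive kernel estimator of a conditional density. Their data are i.i.d., with right censoring independent of both response and covariate. We give a short, self-contained proof of both results. It rests on one observation: given the uncensored sample, and away from the right tail, the Kaplan–Meier weights are sub-Gaussian around 1. The uniform rate then follows with no pseudo-estimator and no convergence theorem for the Kaplan–Meier estimator. We work under the original hypotheses, with weaker conditions on the bandwidths. For the uniform rate we make explicit the local boundedness of second derivatives, which the original proof uses and without which the rate can fail.

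**AMS 2000 subject classifications:** 62G07, 62G20, 62N01.

**Keywords and phrases:** Censored data, conditional density, exchangeability, Kaplan–Meier weights, recursive kernel estimator, strong uniform consistency.

**Contents**

1. Introduction
2. Presentation of the estimator
3. Assumptions and main results
4. Proofs of the intermediate results

## 1. Introduction

A conditional density describes the effect of a covariate on a lifetime more fully than a regression function does. When lifetimes are right censored, it can be estimated by a kernel sum in which each uncensored observation is divided by the Kaplan–Meier estimate [9] of its probability of escaping censoring. Khardani and Semmar [10] combined these weights with the recursive smoothing of [17] and [19]. Their main result is a uniform almost sure rate ([10], Theorem 3.2), and they also establish asymptotic normality ([10], Theorem 3.7). An adaptive version is studied in [16]. A recursive estimator of the conditional hazard that needs no such weights is proposed in [1].

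The difficulty is that every weight depends on the whole sample. The proofs known to us for estimators of this type deal with it in the same way. They first analyse a pseudo-estimator built with the true censoring law, and then import a uniform rate for the Kaplan–Meier estimator to return to the real one. In [10] and [12] the imported result is the law of the iterated logarithm for the product-limit process (see [4, 6]). In [18] it is a uniform bound in probability.

Our proof of the rate has neither stage. We condition on the uncensored sample and go through the lifetimes in increasing order. By symmetry, the individuals still alive are equally likely to be still under observation. A telescoping sum then writes the difference between the censored and the uncensored kernel sums as a martingale with bounded increments (Lemma 3.3). What remains is the usual argument for complete data: Taylor's formula, Markov's inequality and a finite net. The only limit theorems quoted are the strong law for Bernoulli variables and the Borel–Cantelli lemma. For asymptotic normality we do use the pseudo-estimator, together with the theorems of Lyapunov and Slutsky, but the same lemma controls its distance from the estimator.

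Several ingredients have precedents. Identity (4.1) below is the redistribution property of [5]; see also [14]. A combinatorial treatment of Kaplan–Meier integrals is given in [13]. Writing a weighted mean as the complete-data mean plus a censoring martingale is familiar in asymptotic form [3]. The device closest to ours is in [11], where conditioning on the event times produces a discrete martingale for the logrank statistic. Our martingale also resembles the one used in [15] for sampling without replacement, and we bound it by the method of [2, 8]. Other exponential inequalities for censoring-weighted means are proved in [7]. We have not found Lemma 3.3, or its use in kernel estimation, in the literature.

Section 2 defines the estimator. Section 3 states the results and reduces them to lemmas, which are proved in Section 4.

## 2. Presentation of the estimator

Let $Z_i=(X_i,T_i)$, $i\ge1$, be i.i.d. in $\mathbb R^d\times\mathbb R$ with density $g$, and put $p=d+1$. Let $\ell$ be the density of $X_1$, let $F$ be the distribution function of $T_1$, and set $\phi(t|x)=g(x,t)/\ell(x)$. The censoring times $C_i$ are i.i.d. with continuous distribution function $G$, and are independent of $(Z_i)$. Write $\bar F=1-F$ and $\bar G=1-G$.

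One observes $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{T_i\le C_i\}}$. Almost surely all the $T_i$ and $C_i$ are distinct. The Kaplan–Meier estimator of $\bar G$ and the associated weights are

$$
\bar G_n(t)=\prod_{i:\,Y_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big)\quad (t<Y_{(n)}),\qquad W_i=\frac{\delta_i}{\bar G_n(Y_i)} .
$$

The largest observation is given weight $0$. This convention plays no role in the proofs.

Let $K$ and $L$ be kernels on $\mathbb R^d$ and $\mathbb R$, and let $h_1,\dots,h_n>0$ be deterministic bandwidths. For $z=(x,t)$ put $J(z)=K(x)L(t)$ and $\psi_i(z)=h_i^{-p}J\big((z-Z_i)/h_i\big)$. Since $W_i=0$ unless $Y_i=T_i$, the estimator of [10] is

$$
\widehat\phi_n(t|x)=\frac{\widehat g_n(z)}{\ell_n(x)},\qquad 
\widehat g_n(z)=\frac1n\sum_{i=1}^nW_i\psi_i(z),\qquad 
\ell_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i^{d}}K\Big(\frac{x-X_i}{h_i}\Big).
$$

We shall centre $\widehat g_n$ at $g_n=n^{-1}\sum_{i=1}^n\mathbb E\psi_i$, the mean of the uncensored kernel sum.

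## 3. Assumptions and main results

As in [10], the upper endpoint $\tau_F$ of $F$ is finite and $\bar G(\tau_F)>0$. Let $S=\mathcal C\times\Omega$, where $\mathcal C\subset\mathbb R^d$ and $\Omega\subset(-\infty,\tau_F)$ are compact and $\inf_{\mathcal C}\ell>0$. The letter $M$ denotes constants that do not depend on $n$ or $i$.

The bandwidths may form a fixed sequence or a triangular array $h_i=h_{n,i}$, in which case $h_n$ means $h_{n,n}$. Put

$$
h_n^-=\min_{i\le n}h_i,\qquad h_n^+=\max_{i\le n}h_i,\qquad r_n=\sqrt{\frac{\log n}{n(h_n^-)^{p}}},\qquad B_n=\frac1n\sum_{i=1}^nh_i^2\le (h_n^+)^2 .
$$

**Assumption A1.** $K$ and $L$ are Lipschitz, with compact support, integral one and vanishing first moments. They may take negative values.

**Assumption A2.** $\ell$ and $g$ are bounded and twice differentiable.

**Assumption H.** $\sup_{n\ge i}h_{n,i}\to0$ as $i\to\infty$. For a fixed sequence this means $h_i\to0$.

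*Remark 3.1.* In [10], $\ell$ is a Lipschitz density and is therefore bounded. The hypotheses of both theorems there force $h_n^+\to0$, which implies H. However, $h_n^+\to0$ is possible only for arrays, because a fixed sequence has $h_n^+\ge h_1$. Using H and $B_n$ covers these arrays and also the fixed sequences for which the kernel sums are recursive.

### 3.1. Uniform strong consistency and its rate

**Assumption A3.** The second derivatives of $\ell$ and $g$ are bounded on neighbourhoods of $\mathcal C$ and $S$, respectively.

**Assumption C.** $r_n+B_n\to0$.

Assumptions H and C follow from condition C(i) of [10], and its condition C(ii) is not needed. Assumption A3 is used without mention in the bias bound of [10]. Remark 3.6 shows that it cannot be omitted.

**Theorem 3.2.** *Under A1–A3, H and C, almost surely,*

$$
\sup_{x\in\mathcal C}\sup_{t\in\Omega}\big|\widehat\phi_n(t|x)-\phi(t|x)\big|=O(r_n+B_n).
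$$

*In particular, the left side is almost surely*

$$
O\left(\max\left\{\sqrt{\frac{\log n}{n(h_n^-)^{d+1}}},\ (h_n^+)^2\right\}\right).
$$

The second bound is Theorem 3.2 of [10]. For $h_i=(\log(i+1)/i)^{1/(d+5)}$, the first gives the rate $(\log n/n)^{2/(d+5)}$.

#### 3.1.1. Proof of Theorem 3.2

Censoring is handled by the first of the following lemmas. Let $\mathcal Z=\sigma(Z_1,\dots,Z_n)$.

**Lemma 3.3.** *Let $s\in\mathbb R$ and $c>0$, and let $D_n$ be the event that at least $cn$ of $Y_1,\dots,Y_n$ exceed $s$. On $D_n$, we have $0\le W_i\le1/c$ whenever $T_i\le s$. Moreover, for all $\mathcal Z$-measurable real variables $a_1,\dots,a_n$,*

$$
\mathbb E\Big[\mathbb 1_{D_n}\exp\Big\{\sum_{i:\,T_i\le s}a_i(W_i-1)\Big\}\,\Big|\,\mathcal Z\Big]\le\exp\Big\{c^{-2}\sum_{i=1}^na_i^2\Big\}.\tag{3.1}
$$

**Lemma 3.4.** *Under A1, A2, H and C, almost surely,*

$$
\sup_S|\widehat g_n-g_n|+\sup_{\mathcal C}|\ell_n-\mathbb E\ell_n|=O(r_n).
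$$

**Lemma 3.5.** *Under A1 and A2, $|g_n(z)-g(z)|+|\mathbb E\ell_n(x)-\ell(x)|=O(B_n)$ at each $z=(x,t)$. If A3 also holds, the bound is uniform on $S$.*

Now write

$$
\widehat\phi_n-\phi=\frac{(\widehat g_n-g)-\phi\,(\ell_n-\ell)}{\ell_n}.\tag{3.2}
$$

The function $\phi$ is bounded on $S$. By Lemmas 3.4 and 3.5, almost surely the numerator is $O(r_n+B_n)$ uniformly on $S$, and $\inf_{\mathcal C}\ell_n\to\inf_{\mathcal C}\ell>0$. This proves the theorem. ∎

*Remark 3.6.* The rate can fail without A3. Take $K,L\ge0$ and $h_{n,i}=h_n=1/\log(n+1)$. Let $X_1$ be standard normal and independent of $T_1$. Let $T_1$ have a compactly supported, twice differentiable density $f$, equal to $1+|t|^{7/2}\sin(1/t)$ on a small interval $\Omega$ around $0$, with $f(0)=1$. By Lemma 3.4,

$$
\widehat\phi_n(t|x)=\int L(v)f(t-h_nv)\,dv+O(r_n)
$$

uniformly on $S$, and $r_n=o(h_n^2)$. So, almost surely, $h_n^{-2}(\widehat\phi_n-\phi)$ converges at every point of $S$ to $\frac12f''(t)\int v^2L(v)\,dv$. This limit is unbounded on $\Omega$, so the uniform error is not $O(h_n^2)$.

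### 3.2. Asymptotic normality

Here A3 is not needed, and C is replaced by the following condition.

**Assumption N.**

(i) The average $n^{-1}\sum_{i=1}^n(h_n/h_i)^\kappa$ tends to some $\theta_p\in(0,\infty)$ for $\kappa=p$, and is bounded for some $\kappa>p$.

(ii) $nh_n^p\to\infty$ and $nh_n^pB_n^2\to0$.

In [10] these averages are assumed to converge, with no restriction stated on the exponent. Part (i) retains the two exponents needed for the variance and for Lyapunov's condition. Part (ii) follows from N(ii) of [10], whose requirement $h_n^p\log\log n\to0$ we do not use. For example, $h_i=i^{-\gamma}$ satisfies H and N when $1/(d+5)<\gamma<1/(d+1)$.

**Theorem 3.7.** *Under A1, A2, H and N, at every $z=(x,t)$ with $\ell(x)>0$ and $g(z)>0$,*

$$
\sqrt{nh_n^{p}}\,\big(\widehat\phi_n(t|x)-\phi(t|x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(x,t)\big),\qquad
\sigma^2(x,t)=\frac{\theta_p\,\phi(t|x)}{\ell(x)\bar G(t)}\int K^2\int L^2 .
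$$

#### 3.2.1. Proof of Theorem 3.7

Since $g$ is continuous and $g(z)>0$, we have $t<\tau_F$. Put $\widetilde W_i=\delta_i/\bar G(T_i)$ and $\widetilde g_n=n^{-1}\sum_i\widetilde W_i\psi_i$.

**Lemma 3.8.** *Under the hypotheses of Theorem 3.7, $\widehat g_n(z)-\widetilde g_n(z)=O_{\mathbb P}(n^{-1/2})$.*

**Lemma 3.9.** *Under the same hypotheses,*

$$
\sqrt{nh_n^p}\,\big(\widetilde g_n(z)-g(z)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\ell(x)^2\sigma^2(x,t)\big),\qquad \sqrt{nh_n^p}\,\big(\ell_n(x)-\ell(x)\big)\xrightarrow{\mathbb P}0 .
$$

As $h_n\to0$ and $nh_n^p\to\infty$, the theorem follows from these lemmas, (3.2) and Slutsky's theorem. ∎

## 4. Proofs of the intermediate results

**Proof of Lemma 3.3.** Condition on $\mathcal Z$ and relabel the individuals so that $T_1<\dots<T_n$. The $a_i$ are now constants, and the $C_i$ are still i.i.d. Let $q$ be the number of $T_i\le s$. We may assume that $a_i=0$ for $i>q$. We may also assume $q<n$, since otherwise $D_n$ is empty. With $0/0=0$, put

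$$
n_j=n-j+1,\qquad N_j=\#\{k:Y_k\ge T_j\}=\sum_{k=j}^n\mathbb 1_{\{C_k\ge T_j\}},\qquad R_j=n\prod_{i<j}\Big(1-\frac{\delta_i}{N_i}\Big)\in[0,n].
$$

*The weights.* On $D_n$, follow the ratio $\#\{k:Y_k>t\}/\bar G_n(t)$ as $t$ increases to $s$. It starts at $n$. At a censored observation, its numerator and denominator are multiplied by the same factor. At an uncensored observation $T_i$, only the numerator changes, by the factor $1-1/N_i$. Its value just before $T_j$ is therefore $N_j/\bar G_n(T_j)=R_j$. Hence, on $D_n$,

$$
W_j=\frac{\delta_jR_j}{N_j}=R_j-R_{j+1}\quad\text{and}\quad N_j\ge cn\qquad(j\le q).\tag{4.1}
$$

In particular $0\le W_j\le1/c$.

*Symmetry.* Let $\mathcal F_j=\sigma(N_1,\dots,N_j,\delta_1,\dots,\delta_{j-1})$. These generators are unchanged when $C_j,\dots,C_n$ are permuted. So the $n_j$ indicators that add up to $N_j$ have the same conditional mean given $\mathcal F_j$. The first of them is $\delta_j$, whence $\mathbb E[\delta_j|\mathcal F_j]=N_j/n_j$. Thus

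$$
\Delta_j=\mathbb 1_{\{N_j\ge cn\}}\frac{R_j}{N_j}\Big(\delta_j-\frac{N_j}{n_j}\Big)
$$

is $\mathcal F_{j+1}$-measurable, centred given $\mathcal F_j$, and bounded by $1/c$ in absolute value. By convexity, for every real $b$,

$$
\mathbb E[e^{b\Delta_j}|\mathcal F_j]\le\cosh(b/c)\le e^{b^2/(2c^2)}.\tag{4.2}
$$

*Telescoping.* Let $\mu_j$ be the average of $a_j,\dots,a_n$, so that $n\mu_1=\sum_i a_i$ and $\mu_{q+1}=0$. For $j\le q$ put

$$
b_j=a_j-\mu_{j+1}=n_j(\mu_j-\mu_{j+1}).
$$

On $D_n$, (4.1) gives $\Delta_j=W_j-R_j/n_j$ and $R_{j+1}=R_j-W_j$, and so

$$
b_j\Delta_j=a_jW_j+R_{j+1}\mu_{j+1}-R_j\mu_j .
$$

Substituting $a_j=\mu_{j+1}+b_j$ and $\mu_j=\mu_{j+1}+b_j/n_j$ gives Helmert's identity

$$
(1-1/n_j)\,b_j^2=a_j^2+n_{j+1}\mu_{j+1}^2-n_j\mu_j^2 .
$$

Sum both identities over $j\le q$. Since $n_j\ge2$, we obtain

$$
\sum_{j\le q}b_j\Delta_j=\sum_{j\le q}a_j(W_j-1)\ \text{ on }D_n,\qquad \frac12\sum_{j\le q}b_j^2\le\sum_{j\le q}a_j^2 .
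$$

The left side of (3.1) is therefore at most $\mathbb E\exp\{\sum_{j\le q}b_j\Delta_j\}$. Applying (4.2) for $j=q,\dots,1$ finishes the proof. ∎

**Proof of Lemma 3.4.** *Localization.* By H and the compact support of $L$, there are $s_0<\tau_F$ and an integer $m$, both independent of $n$, such that $\psi_i$ vanishes on $S$ whenever $i>m$ and $T_i>s_0$. Fix $s\in(s_0,\tau_F)$, take $c=\bar F(s)\bar G(s)/2>0$, and put

$$
E_n=D_n\cap\{T_1,\dots,T_m\le s\}.
$$

On $E_n$, only indices with $T_i\le s$ contribute to the kernel sums on $S$. By the strong law, almost surely $D_n$ occurs for all large $n$. The second event has probability $F(s)^m$, which tends to $1$ as $s\uparrow\tau_F$. It is therefore enough to work on $E_n$, with constants depending on $s$.

*One point.* Since $g$ and $J$ are bounded and $J$ has compact support, a change of variables gives, for each $\beta\ge1$ and uniformly in $z$,

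$$
\mathbb E|\psi_i(z)|^\beta\le Mh_i^{-p(\beta-1)}.\tag{4.3}
$$

For $z\in S$ and either choice of sign, take $a_i=\pm r_n(h_n^-)^p\psi_i(z)$. These variables are independent. They satisfy $|a_i|\le Mr_n\le1$ for large $n$, and $\sum_i\mathbb Ea_i^2\le M\log n$ by (4.3). We use (3.1) and then the inequality $e^{a+a^2/c^2}\le1+a+Ma^2$, valid for $|a|\le1$:

$$
\mathbb E\big[\mathbb 1_{E_n}e^{\sum_ia_iW_i}\big]\le\prod_{i=1}^n\mathbb Ee^{a_i+a_i^2/c^2}\le\exp\Big\{\sum_{i=1}^n\mathbb Ea_i+M\log n\Big\}.
$$

Now $\sum_i(a_iW_i-\mathbb Ea_i)=\pm r_n^{-1}\{\widehat g_n(z)-g_n(z)\}\log n$. So Markov's inequality yields

$$
\mathbb P\big(E_n\cap\{|\widehat g_n(z)-g_n(z)|>\lambda r_n\}\big)\le2n^{M-\lambda},\tag{4.4}
$$

with $M$ independent of $z$ and $\lambda$.

*All points.* Choose in $S$ an $n^{-3}$-net with $O(n^{3p})$ points, and take $\lambda=M+3p+2$ in (4.4). By the Borel–Cantelli lemma, almost surely, $|\widehat g_n-g_n|\le\lambda r_n$ on the net for all large $n$ for which $E_n$ occurs.

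For large $n$, Assumption C gives $1/n\le(h_n^-)^p\le1$. On $E_n$ the contributing weights are at most $1/c$, so $\widehat g_n-g_n$ is Lipschitz on $S$ with constant $M(h_n^-)^{-p-1}\le Mn^2$. Passing from the net to $S$ thus costs $O(1/n)=O(r_n)$.

The same argument applies to $\ell_n$, with $(K,X_i,d)$ in place of $(J,Z_i,p)$ and all weights equal to $1$, in which case (3.1) is trivial. The resulting rate is $r_n\sqrt{h_n^-}=O(r_n)$. ∎

**Proof of Lemma 3.5.** By A1,

$$
\mathbb E\psi_i(z)-g(z)=\int J(u)\big\{g(z-h_iu)-g(z)+h_i\,u\cdot\nabla g(z)\big\}\,du .
$$

For $h_i$ below a fixed threshold, Taylor's formula bounds the absolute value by $Mh_i^2$. Under A3, the threshold and $M$ can be chosen uniformly on $S$. Above the threshold the same bound holds, because the left side is bounded. Average over $i$, and argue in the same way for $K$ and $\ell$. ∎

The proof of Theorem 3.2 is now complete. The last two lemmas serve only for Theorem 3.7.

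**Proof of Lemma 3.8.** Use the localization in the proof of Lemma 3.4 with $S=\{z\}$; that step does not use Assumption C. Condition on $\mathcal Z$, adopt the labels of the proof of Lemma 3.3, and let $j\le q$. By (4.1), on $D_n$,

$$
|W_j-\widetilde W_j|\le\frac{|R_j\bar G(T_j)-N_j|}{N_j\bar G(T_j)}\le\frac Mn\Big(|R_j-n_j|+|N_j-n_j\bar G(T_j)|\Big).
$$

The variable $N_j$ is binomial with parameters $n_j$ and $\bar G(T_j)$, so the second term in parentheses has conditional mean at most $\sqrt n$.

For the first term, (4.1) gives $n_j-R_j=\sum_{i<j}(W_i-1)$ on $D_n$. Apply (3.1) with $a_i=\pm n^{-1/2}\mathbb 1_{\{i<j\}}$ and use $|u|\le e^u+e^{-u}$. This gives $\mathbb E[\mathbb 1_{D_n}|R_j-n_j|\mid\mathcal Z]\le2e^{1/c^2}\sqrt n$.

Thus $\mathbb E[\mathbb 1_{D_n}|W_j-\widetilde W_j|\mid\mathcal Z]\le Mn^{-1/2}$ whenever $T_j\le s$. Returning to the original labels and using (4.3),

$$
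\mathbb E\big[\mathbb 1_{E_n}|\widehat g_n(z)-\widetilde g_n(z)|\big]\le Mn^{-3/2}\sum_{i=1}^n\mathbb E|\psi_i(z)|\le Mn^{-1/2}.
$$

Since $\mathbb P(E_n)\to F(s)^m$, which can be made arbitrarily close to $1$, the lemma follows. ∎

**Proof of Lemma 3.9.** The variables $\xi_i=\widetilde W_i\psi_i(z)$ are independent, and $\widetilde W_i\le1/\bar G(\tau_F)$. Since $\mathbb E[\delta_i|Z_i]=\bar G(T_i)$, we have $\mathbb E\xi_i=\mathbb E\psi_i(z)=O(1)$ and $\mathbb E\xi_i^2=h_i^{-p}V(h_i)$, where

$$
V(h)=\iint K^2(u)L^2(v)\,\frac{g(x-hu,t-hv)}{\bar G\big((t-hv)\wedge\tau_F\big)}\,du\,dv .
$$

The function $V$ is bounded and continuous at $0$. So for each $\varepsilon>0$ there is $M_\varepsilon$ such that $|V(h)-V(0)|\le\varepsilon+M_\varepsilon h^p$ for all $h>0$. With N(i) and $h_n\to0$, this gives

$$
\frac{h_n^p}{n}\sum_{i=1}^n\operatorname{Var}\xi_i\longrightarrow\theta_pV(0)=\ell(x)^2\sigma^2(x,t)>0 .
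$$

Take $\beta=1+\kappa/p>2$, with $\kappa>p$ as in N(i). By (4.3),

$$
\Big(\frac{h_n^p}{n}\Big)^{\beta/2}\sum_{i=1}^n\mathbb E|\xi_i-\mathbb E\xi_i|^\beta\le M(nh_n^p)^{1-\beta/2}\,\frac1n\sum_{i=1}^n\Big(\frac{h_n}{h_i}\Big)^\kappa\longrightarrow0 .
$$

Lyapunov's theorem gives the stated normal limit for $\sqrt{nh_n^p}\,(\widetilde g_n(z)-g_n(z))$. By Lemma 3.5 and N(ii), $g_n(z)$ may be replaced by $g(z)$.

Finally, $\operatorname{Var}\ell_n(x)\le Mn^{-2}\sum_ih_i^{-d}$. By Lemma 3.5,

$$
nh_n^p\,\mathbb E\big(\ell_n(x)-\ell(x)\big)^2\le Mh_n\cdot\frac1n\sum_{i=1}^n\Big(\frac{h_n}{h_i}\Big)^d+Mnh_n^pB_n^2 .
$$

The average is bounded by N(i), because $y^d\le1+y^p$ for $y\ge0$. Hence the right side tends to $0$. ∎

## References

[1] AUROUET, D., PATILEA, V. (2025). Continuously updated estimation of conditional hazard functions, arXiv:2503.08356.

[2] AZUMA, K. (1967). Weighted sums of certain dependent random variables, *Tôhoku Math. J.*, 19, 357–367.

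[3] BANG, H., TSIATIS, A.A. (2000). Estimating medical costs with censored data, *Biometrika*, 87, 329–343.

[4] DEHEUVELS, P., EINMAHL, J.H.J. (2000). Functional limit laws for the increments of Kaplan–Meier product-limit processes and applications, *Ann. Probab.*, 28, 1301–1335.

[5] EFRON, B. (1967). The two sample problem with censored data, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, 4, 831–853.

[6] FÖLDES, A., REJTŐ, L. (1981). A LIL type result for the product limit estimator, *Z. Wahrsch. Verw. Gebiete*, 56, 75–86.

[7] GOLDBERG, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data, arXiv:1903.01991.

[8] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, 58, 13–30.

[9] KAPLAN, E.L., MEIER, P. (1958). Nonparametric estimation from incomplete observations, *J. Amer. Statist. Assoc.*, 53, 457–481.

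[10] KHARDANI, S., SEMMAR, S. (2014). Nonparametric conditional density estimation for censored data based on a recursive kernel, *Electron. J. Statist.*, 8, 2541–2556.

[11] LI, X., SMALL, D.S. (2021). Randomization-based test for censored outcomes: a new look at the logrank test, arXiv:2107.02849.

[12] MAILLOT, B., VIALLON, V. (2007). Uniform limit laws of the logarithm for nonparametric estimators of the regression function in presence of censored data, arXiv:0709.2050.

[13] MAURO, D. (1985). A combinatoric approach to the Kaplan–Meier estimator, *Ann. Statist.*, 13, 142–149.

[14] SATTEN, G.A., DATTA, S. (2001). The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average, *Amer. Statist.*, 55, 207–210.

[15] SERFLING, R.J. (1974). Probability inequalities for the sum in sampling without replacement, *Ann. Statist.*, 2, 39–48.

[16] SLAOUI, Y., KHARDANI, S. (2020). Adaptive recursive kernel conditional density estimators under censoring data, *ALEA Lat. Am. J. Probab. Math. Stat.*, 17, 389–417.

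[17] WOLVERTON, C., WAGNER, T.J. (1969). Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory*, 15, 258–265.

[18] XIONG, X., OU, M. (2019). Nonparametric estimation of the conditional density function with right-censored and dependent data, arXiv:1907.04956.

[19] YAMATO, H. (1971). Sequential estimation of a continuous probability density function and mode, *Bull. Math. Statist.*, 14, 1–12.
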